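# Expert Turning Determines Long-Horizon Error Growth in Negatively Curved Behavioral Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to isolate geometry in behavioral cloning (BC) is to let the learner execute the parallel transport of the expert's action, plus noise of size $\varepsilon$. Local analysis of this model predicts exponential amplification under negative curvature. We ask what the error does beyond the local regime when the expert follows a prescribed path. On symmetric spaces, we find a conservation law: behind a geodesic expert, the noise-free learner keeps a constant distance from the expert's *previous* state. With small noise, the error therefore rises to a plateau, which we compute on every simply connected symmetric space of nonpositive curvature. In hyperbolic space the plateau is twice the step length, matching a reported simulation that the linearized dynamics overpredict by a factor of about $10^6$. In pinched negative curvature, for every expert whose turning angles $\varphi_t$ are at most $\pi/2$, the long-run error is comparable to $\sum_{t<T}\varphi_t^2+\varepsilon^2T$. In higher rank, the worst-case cost of turning is linear instead of quadratic.

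## 1 Introduction

A cloned policy acts on states produced by its own mistakes, so its errors compound (Ross & Bagnell, 2010). Anonymous (2027) studies the geometric part of this effect through an oracle learner that copies the expert's action by parallel transport. When action directions are uniformly random and errors are small, the mean squared error saturates, grows linearly, or grows exponentially according to the sign of the curvature.

Steps are bounded, so exponential growth must end. A natural guess is that the two trajectories then separate at constant speed, as diverging hyperbolic geodesics do. One number in that paper suggests otherwise. For a straight expert on $\mathbb H^2$, its Appendix C reports a root-mean-square (RMS) error of only $1.0$ over the last 30 of 150 steps. The local theory cannot explain this, because a straight expert amplifies transverse error at the largest possible rate.

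This leads to our question: *Once an error is no longer small, which property of the expert's path determines whether negative curvature keeps enlarging it?*

The answer is how much the expert turns. The learner is carried to a position directly behind the expert, where its error is aligned with the action and is no longer amplified. Each turn disturbs this alignment and adds to the error.

Our contributions are:

- **A conservation law.** On symmetric spaces, inherited error grows by at most two step lengths plus the expert's total acceleration (Theorem 2).
- **An exact plateau.** For a geodesic expert and $\log(1/\varepsilon)\ll T\ll\varepsilon^{-2}$, the error converges to an explicit constant (Theorem 3).
- **A bending-energy law.** In pinched negative curvature, not necessarily constant, we give matching upper and lower bounds for each individual expert (Theorem 4).
- **A dependence on rank.** Turning by at most $\varphi$ per step costs $\Theta(\varphi^2)$ per step in rank one and $\Theta(\varphi)$ in higher rank, in the worst case (Corollary 5).

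## 2 Related Work

**Compounding error in imitation learning.** The model is due to Anonymous (2027), which is the closest work. That paper observes that aligned error is preserved at leading order. Its Proposition 6 gives local bounds under an assumed band on the error–action angle, and its Remark 7 leaves the angle process of structured experts undetermined. We control that process in the full nonlinear dynamics. Simchowitz et al. (2025) and Lazzati et al. (2026) prove lower bounds on compounding through constructed control problems, in which curvature plays no part. Shukla et al. (2026) track a target in hyperbolic space using proportional–derivative feedback. Our learner applies no such correction.

**Geometry and dynamics.** For random actions, the oracle is the parallel coupling used to relate curvature to contraction (Ollivier, 2009; Mangoubi & Smith, 2018). Lemma 1 rests on the classical description of parallel transport by geodesic symmetries, which also makes the pole ladder scheme exact (Pennec, 2018). What we add is the invariant it yields under iteration, and its consequences. The resulting dynamics resemble sorting flows on isospectral sets (Duistermaat et al., 1983; Brockett, 1991). Our escape argument adapts the two-trajectory method of Jin et al. (2017), using an indefinite quadratic form in the manner of Lewowicz (1980).

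## 3 Theory

### 3.1 Setup

Let $M$ be a Hadamard manifold (complete, simply connected, nonpositively curved) of dimension $n\ge2$. The expert is a deterministic path with step length $v>0$. The expert and learner follow

$$s_{t+1}=\exp_{s_t}(a_t),\quad \|a_t\|=v,\qquad x_{t+1}=\exp_{x_t}\big(\Gamma_{s_t\to x_t}a_t+\varepsilon z_t\big).$$

Here $\Gamma$ is parallel transport along the connecting geodesic. Given the past, $z_t$ has a fixed rotation-invariant law with bounded support and $\mathbb E\|z_t\|^2=1$. The tracking error is $e_t=d(s_t,x_t)$.

For $t\ge1$, the *turning angle* $\varphi_t\in[0,\pi]$ is the angle between $a_t$ and the incoming velocity $-\log_{s_t}s_{t-1}$. Define the *acceleration* and the *bending energy* by

$$A_t=d\big(s_{t-1},\exp_{s_t}(-a_t)\big),\qquad B_T=\sum_{t=1}^{T-1}\varphi_t^2 .$$

Both vanish for a geodesic expert. Constants $c,C,\varepsilon_0>0$ depend only on $M$, $v$ and the noise law unless stated otherwise. Throughout, $\varepsilon\le\varepsilon_0$.

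The manifold is *symmetric* if geodesic reflection through every point is an isometry. In that case every tangent vector $a$ lies in the tangent space $\mathfrak a$ of a maximal flat, whose dimension is the *rank*. The Weyl group $W$ is a finite reflection group acting on $\mathfrak a$, trivially on any Euclidean factor. Set

$$D(a)=\max_{w\in W}\|a-wa\|.$$

In hyperbolic space, $W=\{\pm1\}$ and $D(a)=2v$.

### 3.2 Main Result: Conservation and Saturation

**Lemma 1 (Exchange Identity).** *If $M$ is symmetric, $p,q\in M$ and $a\in T_pM$, then*

$$d\big(\exp_q(\Gamma_{p\to q}a),\,p\big)=d\big(q,\,\exp_p(-a)\big).$$

*Proof.* The symmetry $\sigma$ at the midpoint of $[p,q]$ exchanges $p$ and $q$, and $d\sigma_p=-\Gamma_{p\to q}$. Hence

$$\sigma(\exp_p(-a))=\exp_q(\Gamma_{p\to q}a).\tag{1}$$

Since $\sigma$ is an isometry and $\sigma(q)=p$, the claim follows. □

**Theorem 2 (Conservation Law).** *Let $M$ be symmetric. Put $s_{-1}=\exp_{s_0}(-a_0)$, $A_0=0$ and $r_t=d(x_t,s_{t-1})$. If $\varepsilon=0$, then $|r_{t+1}-r_t|\le A_t$. In particular, $r_t$ is constant for a geodesic expert. For every expert and every $\varepsilon\le\varepsilon_0$,*

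$$\mathbb E e_T\le e_0+2v+\sum_{t<T}A_t+C\big(\varepsilon\sqrt T+\varepsilon^2T\big).\tag{2}$$

*Proof.* For $\varepsilon=0$, Lemma 1 gives $r_{t+1}=d(x_t,\exp_{s_t}(-a_t))$, which differs from $r_t$ by at most $A_t$. Summing and using $|e_t-r_t|\le v$ proves (2). Appendix A.1 adds the noise. □

For a geodesic expert, the same error that is locally unstable is thus globally confined. The next theorem identifies where it settles.

**Theorem 3 (Error Plateau).** *Let $M$ be symmetric, let the expert be geodesic with $a_0=a$, and let $x_0=s_0$. Suppose that $\varepsilon\to0$, $T/\log(1/\varepsilon)\to\infty$ and $\varepsilon^2T\to0$. Then*

$$\mathbb E\,|e_T-D(a)|^2\longrightarrow0 .$$

*Proof sketch.* In the expert's moving frame, the noise-free map preserves a compact orbit of rotations about the previous expert state. It strictly increases the error except at fixed points, which on this orbit have the form $wa-a$. Every fixed point with error below $D(a)$ is unstable, and noise dislodges the learner in $O(\log(1/\varepsilon))$ steps. Appendix A.2 gives the proof. □

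### 3.3 The Bending-Energy Law

In strictly negative curvature, the dependence on turning improves from linear to quadratic, and symmetry is unnecessary.

**Theorem 4 (Bending-Energy Law).** *Suppose the sectional curvatures of $M$ lie in $[-k^2,-1]$ and the curvature tensor has bounded covariant derivative.*

*(i) For every expert and every $T$,*

$$\mathbb E e_T\le e_0+C\,(1+B_T+\varepsilon^2T).$$

*Suppose in addition that $\varphi_t\le\pi/2$ for all $t$.*

*(ii) If $\varepsilon=0$ and $e_0>0$, then $e_T\ge e_0+c(e_0)B_T$ with $c(e_0)>0$. Thus the error stays bounded if and only if $\sum_t\varphi_t^2<\infty$.*

*(iii) If $\varepsilon>0$, then from every initial state, almost surely for all sufficiently large $T$,*

$$c\,(B_T+\varepsilon^2T)\le e_T\le C\,(B_T+\varepsilon^2T).$$

*Proof sketch.* Let $\theta_t$ be the error–action angle. At large separations, one step increases the error by order $\sin^2\theta_t$ and decreases $\cos\theta_t$ by a comparable amount. For large $\Lambda$, the quantity $e_t+\Lambda\cos\theta_t$ can therefore grow only through turning and noise. Conversely, the error cannot be aligned with the action on both sides of a turn. Appendices A.3 and A.4 give the proof. □

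### 3.4 Corollaries

Let $g(\varphi)$ be the supremum of $\limsup_T e_T/T$ at $\varepsilon=0$, over all initial states and all experts with turning angles at most $\varphi$.

**Corollary 5 (Rank Determines the Cost of Turning).** *Let $M$ be symmetric and not flat. As $\varphi\to0$, we have $g(\varphi)=\Theta(\varphi^2)$ if $M$ has rank one, and $g(\varphi)=\Theta(\varphi)$ otherwise.*

The proof is in Appendix A.5. In particular, adding a flat direction to $\mathbb H^2$ makes gently turning experts harder to follow in the worst case.

**Positive definite matrices.** Give the $m\times m$ positive definite matrices the affine-invariant metric, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $s_0^{-1/2}a\,s_0^{-1/2}$. The Weyl group permutes them, so the plateau satisfies $D(a)^2=\sum_i(\lambda_i-\lambda_{m+1-i})^2$.

**Action chunking.** Executing $H$ geodesic steps per decision replaces $a$ by $Ha$. The plateau is then $H\,D(a)$. It is linear in $H$, although the local amplification factor in hyperbolic space is exponential in $H$.

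## 4 Comparison with a Reported Experiment

**Setup.** We ran no new simulations. Anonymous (2027, Appendix C) uses a geodesic expert on $\mathbb H^2$ with $v=0.5$, $\varepsilon=0.01$ and $T=150$.

**Results.** The linearized dynamics multiply transverse error by $\cosh v$ at each step. They predict a terminal RMS error of about $\varepsilon\cosh^T(v)/(\sqrt2\,v)\approx9\times10^5$. The horizon exceeds the amplification time $\log(1/\varepsilon)/\log\cosh v\approx38$, while $\varepsilon^2T=0.015$. Theorem 3 therefore suggests the value $2v=1.0$, with no fitted parameter. The reported RMS error is $1.0$.

## 5 Discussion and Conclusion

**Scope.** Our results concern the parallel-transport oracle, so they exclude the state-dependent response of a learned policy. They are compatible with the local, direction-averaged trichotomy of Anonymous (2027). Theorem 3 is asymptotic and gives no finite-$\varepsilon$ error bar. The lower bounds in Theorem 4 need some restriction on reversals: an expert moving back and forth along one geodesic never changes the error of a noise-free learner on that geodesic.

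**Conclusion.** Negative curvature makes small errors unstable, but it also aligns large errors with the direction of travel. Further growth must come from turning or from fresh noise. For a straight expert in hyperbolic space, the exponential phase ends at an error of two step lengths.

## A Complete Proofs

We use standard comparison geometry (do Carmo, 1992; Bridson & Haefliger, 1999) and the structure of symmetric spaces (Helgason, 1978). In particular, $\log_x$ is 1-Lipschitz and the distance between two geodesics is convex.

All manifolds below have bounded curvature tensor with bounded covariant derivative. Hence the first two covariant derivatives of $\exp_x$ are uniformly bounded on the ball of radius $v+1$. This follows by differentiating the Jacobi equation and applying Gronwall's inequality (see Lezcano-Casado, 2020). Taylor's formula then gives

$$h(\exp_x(w+\varepsilon z))=h(\exp_xw)+\varepsilon\langle\nabla h,(d\exp_x)_wz\rangle+O(\varepsilon^2)\tag{3}$$

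for $\|w\|=v$. The middle term has mean zero. The implied constant is at most $C$ times the local supremum of $\|\nabla h\|+\|\nabla^2h\|$. Also, $\mathbb P(\langle z,\nu\rangle\ge c)\ge c$ for every unit vector $\nu$.

### A.1 Noise in Theorem 2

Let $\rho=\varepsilon\sqrt T$ and $h=(\rho^2+d(\cdot,s_t)^2)^{1/2}$. Hessian comparison gives $\|\nabla h\|\le1$ and $\|\nabla^2h\|\le C(1+1/\rho)$. By (3) and the noise-free estimate,

$$\mathbb E\sqrt{\rho^2+r_{t+1}^2}\le\mathbb E\sqrt{\rho^2+r_t^2}+A_t+C\varepsilon^2(1+1/\rho).$$

Summing proves (2). □

For a geodesic expert, take instead $h=(1+d(\cdot,s_t)^2)^2$, whose first two derivatives are bounded by $Ch$. This gives

$$\mathbb E(1+r_T^2)^2\le(1+r_0^2)^2\exp(C\varepsilon^2T).\tag{4}$$

### A.2 Proof of Theorem 3 (Error Plateau)

Constants in this subsection may depend on $a$ and on the tolerance $\eta$ below.

Put $o=s_0$ and $b=s_{-1}$. Let $G$ be the group generated by transvections (products of two point symmetries), and let $G_b$ be the compact stabilizer of $b$. Let $\tau$ be the transvection advancing the expert by one step.

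Identify $M$ with $T_oM$ through $\log_o$, and set $X_t=\log_o(\tau^{-t}x_t)$. Then $e_t=\|X_t\|$ and $X_{t+1}=\Phi(X_t,\varepsilon z_t)$, with independent isotropic $z_t\in T_oM$ and the smooth map

$$\Phi(X,\xi)=\log_o\tau^{-1}\exp_y\big(\Gamma_{o\to y}(a+\xi)\big),\qquad y=\exp_oX.$$

Write $\Phi(X)=\Phi(X,0)$.

A maximal flat through $o$ gives an orthogonal decomposition $T_oM=\mathfrak a\oplus\bigoplus_\alpha\mathfrak p_\alpha$, indexed by roots up to sign. For $H\in\mathfrak a$, the Jacobi operator of $H$ equals $-\alpha(H)^2$ on $\mathfrak p_\alpha$.

**Lemma 6 (Noise-Free Map).**

*(i) $\Phi$ maps every $G_b$-orbit into itself.*

*(ii) $\|\Phi(X)\|\ge\|X\|$. Equality holds exactly when $X$ and $a$ are tangent to a common flat, and then $\Phi(X)=X$.*

*(iii) If $X,a\in\mathfrak a$, the derivative $d\Phi_X$ is the identity on $\mathfrak a$ and acts on $\mathfrak p_\alpha$ by the scalar*

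$$\mu_\alpha=\frac{\cosh\alpha(a+X/2)}{\cosh\alpha(X/2)}.$$

*It is therefore symmetric, and $\mu_\alpha>1$ exactly when $\alpha(a)\,\alpha(a+X)>0$.*

*Proof.* (i) Let $\sigma,\sigma'$ be the symmetries at the midpoints of $[o,y]$ and $[b,y]$. By (1), the image of $y$ under $\Phi$ is $\tau^{-1}\sigma(b)$. The element $\tau^{-1}\sigma\sigma'\in G$ fixes $b$ and sends $y$ to this point.

(ii) Assume $X\ne0$. The function $f(u)=d(\exp_o(ua),\exp_y(u\Gamma a))$ is convex, and first variation gives $f'(0)=0$. Hence $f(1)\ge f(0)$. If equality holds, the analytic function $f^2$ is constant on $[0,1]$, and so on $\mathbb R$. By the flat strip theorem, $X$ and $a$ are collinear or span a plane of zero curvature. They are therefore tangent to a common flat. Conversely, within a flat the update is a translation, so $\Phi(X)=X$.

(iii) By (ii), $\Phi$ is the identity on $\mathfrak a$. Extend $Y\in\mathfrak p_\alpha$ to a parallel field along the flat, and consider a segment of the flat with displacement $H$. If one endpoint is fixed and the other moves with velocity $Y$, the Jacobi equation shows that the midpoint moves with velocity $Y/(2\cosh\alpha(H/2))$.

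The segments $[o,y]$ and $[b,\sigma(b)]$ share their midpoint as $y$ varies. Their unperturbed displacements are $X$ and $X+2a$. Moving $y$ with velocity $Y$ thus moves $\sigma(b)$ with velocity $\mu_\alpha Y$. Finally, $\tau^{-1}$ preserves the parallel field, and $\log_o$ rescales input and output by the same factor. □

Let $\mathcal O=G_b\cdot o$, and let $Z$ be the compact set of fixed points of $\Phi$ in $\mathcal O$. Each $X\in Z$ lies in a maximal flat containing the expert's geodesic. Seen from $b$, the points $o$ and $\exp_oX$ have coordinates $a$ and $a+X$ in this flat. Vectors tangent to a maximal flat that are conjugate under the stabilizer are conjugate under $W$. Hence $X=wa-a$ for some $w\in W$. This has three consequences.

1. **The error on $\mathcal O$ is at most $D=D(a)$.** A maximizer of $\|X\|$ on $\mathcal O$ is fixed, by Lemma 6(i)–(ii).

2. **The eigenvalues of $d\Phi_X$, for $X\in Z$, range over a finite set.** Both $-\alpha(a)^2$ and $-\alpha(wa)^2$ are eigenvalues of the Jacobi operator of $a$.

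3. **If $X\in Z$ and $\|X\|<D$, some eigenvalue exceeds 1.** Otherwise $\alpha(a)\alpha(-wa)\ge0$ for every root, so $a$ and $-wa$ lie in a common closed Weyl chamber. Two vectors in a common closed chamber maximize their inner product over $W$-translates. This would give $\|a-wa\|=D$.

Choose a smooth proper function $I\ge0$ with zero set $\mathcal O$. Averaging over $G_b$ makes it invariant, so $I\circ\Phi=I$. Given $\delta>0$, call $X$ *slow* if $\|\Phi(X)-X\|<\delta$, and *fast* otherwise.

**Lemma 7 (Escape).** *For each $\eta>0$ there are $\iota,\delta,c,C>0$ with the following property for all small $\varepsilon$. From any $X_0$ with $I(X_0)\le\iota$ and $\|X_0\|\le D-\eta$, the chain visits a fast point by time $N=\lceil C\log(1/\varepsilon)\rceil$ with probability at least $c$.*

*Proof.* **Step 1 (An expanding form).** Choose $\lambda>1$ smaller than all eigenvalues above 1 that occur on $Z$. Put $\lambda'=(1+\lambda)/2$ and

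$$Q_X(u)=\|d\Phi_Xu\|^2-\lambda^2\|u\|^2 .$$

For $X\in Z$ and $P=d\Phi_X$, symmetry gives

$$Q_X(Pu)-\lambda^2Q_X(u)=\|(P^2-\lambda^2)u\|^2\ge c\|u\|^2 .$$

By smoothness and compactness, there is $\rho\in(0,\eta/2)$ such that the following hold whenever $\operatorname{dist}(X,Z)$, $\|X'-X\|$ and $\|\xi\|$ are at most $\rho$:

- (a) $Q_{\Phi(X,\xi)}\big(\Phi(X',\xi)-\Phi(X,\xi)\big)\ge\lambda^2Q_X(X'-X)$.
- (b) If $Q_X(X'-X)\ge0$, then $\|\Phi(X')-\Phi(X)\|\ge\lambda'\|X'-X\|$.
- (c) If $\|X\|\le D-\eta/2$, then $Q_X(u)\ge c$ for some unit vector $u$.

Choose $\delta$ with $2\delta/(\lambda'-1)+3\delta\le\rho$. By compactness, we may decrease $\delta$ and choose $\iota$ so that every slow point with $I\le2\iota$ lies within $\rho/2$ of $Z$. Since $I$ changes by $O(\varepsilon)$ per step, it stays below $2\iota$ through time $N$.

**Step 2 (Two trajectories).** Assume $X_0$ is slow, since otherwise there is nothing to prove. Then (c) applies at $\Phi(X_0)$ and supplies a vector $u$. The map $\partial_\xi\Phi(X_0,0)$ is invertible, with bounds uniform in $X_0$. Choose a unit vector $\nu$ that it sends to a multiple of $u$.

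Run a second chain $X'_t$ from $X_0$, using $z'_0=z_0-2\langle z_0,\nu\rangle\nu$ and $z'_t=z_t$ thereafter. The two chains have the same law. Put $\Delta_t=X'_t-X_t$. On the event $\langle z_0,\nu\rangle\ge c$, which has probability at least $c$, Taylor expansion gives $\|\Delta_1\|\le C\varepsilon$ and $Q_{X_1}(\Delta_1)\ge c\varepsilon^2$.

**Step 3 (One trajectory escapes).** On this event, suppose both chains are slow through time $N$. We claim that, for $1\le t\le N$,

$$\|\Delta_t\|\le\rho,\qquad Q_{X_t}(\Delta_t)\ge c\varepsilon^2\lambda^{2(t-1)}.$$

Given both bounds at time $t$, the second follows at time $t+1$ from (a). By (b) and slowness, $\lambda'\|\Delta_t\|\le\|\Delta_t\|+2\delta$. Therefore

$$\|\Delta_{t+1}\|\le\frac{2\delta}{\lambda'-1}+2\delta+C\varepsilon\le\rho,$$

which proves the claim. But $Q_{X_N}(\Delta_N)\le C\rho^2$, a contradiction once the constant in $N$ is large. So one of the chains visits a fast point. Equality of their laws proves the lemma. □

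*Proof of Theorem 3.* Fix $\eta>0$. Decrease $\iota$ so that $I(X)\le\iota$ implies $\|X\|\le D+\eta$, and stop the chain when $I$ first exceeds $\iota$.

For smooth $h$, the increment $h(X_{t+1})-h(\Phi(X_t))$ before stopping is a martingale difference of size $O(\varepsilon)$ plus an $O(\varepsilon^2)$ remainder. By Doob's inequality and $\varepsilon^2T\to0$, its partial sums up to time $T$ tend uniformly to zero in probability.

Taking $h=I$ shows that the probability of stopping by time $T$ tends to zero. Taking $h=\|\cdot\|^2$ shows that, uniformly in $t\le T$,

$$e_t^2=\sum_{j<t}\big(\|\Phi(X_j)\|^2-\|X_j\|^2\big)+o_{\mathbb P}(1).$$

By Lemma 6(ii) and compactness, the summands are nonnegative, and they are at least some $c>0$ at fast points. Hence, with probability tending to one:

- $e_T\le D+\eta$;
- at most a fixed number $m$ of the times before $T$ are fast;
- if $e_T\le D-2\eta$, then $e_t\le D-\eta$ for all $t\le T$.

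Divide time into blocks of length $N+1$. Call a block successful if it contains a fast time or starts outside the domain of Lemma 7. Each block is successful with conditional probability at least $c$. The number of blocks tends to infinity, so with probability tending to one more than $m$ are successful. Together with the list above, this excludes $e_T\le D-2\eta$.

Thus $e_T\to D$ in probability. By (4), $\mathbb Ee_T^4$ is bounded, so the convergence also holds in mean square. □

### A.3 One-Step Estimates in Pinched Curvature

Assume the hypotheses of Theorem 4. Let $d(p,q)=e>0$ and $a\in T_pM$ with $\|a\|=v$. For $u\in[0,v]$, define

$$\gamma_1(u)=\exp_p(ua/v),\qquad\gamma_2(u)=\exp_q(u\Gamma a/v),\qquad f(u)=d(\gamma_1(u),\gamma_2(u)).$$

Let $N_1,N_2$ be the unit tangents at the two ends of the segment directed from $\gamma_1(u)$ to $\gamma_2(u)$. Let $\theta$ and $\psi$ be the angles between $\gamma_1'$ and $N_1$ at $u=0$ and $u=v$.

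**Lemma 8 (Growth and Alignment).** *For $e\ge e_*>0$, with constants that may depend on $e_*$,*

$$c\sin^2\theta\le f(v)-e\le C\sin^2\theta,\qquad|\psi-\theta|\le C\sin\theta .$$

*There is $R_0\ge1$ such that $e\ge R_0$ implies $\cos\psi\le\cos\theta-c\sin^2\theta$.*

*Proof.* Put $c_i=\langle\gamma_i',N_i\rangle$, $p_i=(1-c_i^2)^{1/2}$ and $S=p_1^2+p_2^2$. Initially $c_1=c_2=\cos\theta$.

Let $J$ be the normal part of the variation field of the connecting segment, parametrized by arc length. It is a Jacobi field with endpoint norms $p_1,p_2$. Moreover $\nabla_uN_1=J'(0)$ and $\nabla_uN_2=J'(f)$.

Split $J=J_1+J_2$ with $J_1(f)=0$ and $J_2(0)=0$. Hessian comparison gives $J_1'(0)=-\mathcal HJ(0)$, where $\coth f\le\mathcal H\le k\coth(kf)$. Rauch comparison gives $\|J_2'(0)\|\le p_2/\sinh f$. Together with the corresponding bounds at the other end, for $\{i,j\}=\{1,2\}$,

$$\|\nabla_uN_i\|\le k\coth(kf)\,p_i+\frac{p_j}{\sinh f},\qquad (-1)^ic_i'\ge\coth(f)\,p_i^2-\frac{p_1p_2}{\sinh f}.\tag{5}$$

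First variation gives $f'=c_2-c_1$. Hence $f'(0)=0$ and

$$f''\ge\tanh(f/2)\,S.\tag{6}$$

In particular $f\ge e_*$. By (5), $|c_i'|\le p_i\|\nabla_uN_i\|\le CS$, so $f''\le CS$ and $|S'|\le CS$. Gronwall's inequality gives $c\sin^2\theta\le S\le C\sin^2\theta$ on $[0,v]$. Integrating $f''$ twice proves the first claim.

The angle between $\gamma_1'$ and $N_1$ changes at rate at most $\|\nabla_uN_1\|\le C\sin\theta$. This proves the second claim. It also shows that $p_1\ge\frac12\sin\theta$ on an initial interval of fixed length. Integrating (5), with $e_*=1$, gives

$$\cos\theta-\cos\psi\ge\big(c-C/\sinh e\big)\sin^2\theta,$$

which proves the last claim. □

### A.4 Proof of Theorem 4 (Bending-Energy Law)

Apply Lemma 8 with $(p,q,a)=(s_t,x_t,a_t)$, and write $\theta_t,\psi_t$ for the angles. Set $\theta_t=0$ if $e_t=0$.

When $e_t\ge1$, noise changes the direction from $s_{t+1}$ to the learner by at most $C\varepsilon$. The triangle inequalities for angles and for their sines give

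$$|\theta_{t+1}-\psi_t|\le\varphi_{t+1}+C\varepsilon,\qquad\sin\varphi_{t+1}\le\sin\theta_{t+1}+C\sin\theta_t+C\varepsilon.\tag{7}$$

**Step 1 (Upper bounds).** Suppose $e_t\ge R_0$. By (3) and Lemma 8,

$$e_{t+1}\le e_t+C\sin^2\theta_t+m_t+C\varepsilon^2,$$

where $m_t$ is a martingale difference with $|m_t|\le C\varepsilon$. Set $m_t=0$ at other times. With $\chi=\varphi_{t+1}+C\varepsilon$, Lemma 8, (7) and Young's inequality give

$$\cos\theta_{t+1}\le\cos\psi_t+\chi\sin\psi_t+\tfrac12\chi^2\le\cos\theta_t-c\sin^2\theta_t+C\chi^2 .$$

For a large constant $\Lambda$, the quantity $V_t=e_t+\Lambda\cos\theta_t$ therefore satisfies

$$V_{t+1}\le V_t+m_t+C(\varphi_{t+1}^2+\varepsilon^2).$$

If instead $e_t<R_0$, then $V_{t+1}\le C$. Sum from just after the last such time before $T$, or from time zero if there is none. This yields

$$e_T\le e_0+C(1+B_T+\varepsilon^2T)+2\max_{t\le T}\Big|\sum_{j<t}m_j\Big|.$$

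The last term has expectation at most $C\varepsilon\sqrt T\le C(1+\varepsilon^2T)$, and it is $o(T)$ almost surely. This proves (i) and the upper bound in (iii).

**Step 2 (Noise-free lower bound).** If $\varepsilon=0$, then $e_t$ is nondecreasing, so Lemma 8 and (7) apply throughout with $e_*=e_0$. Since $\varphi_t\le\frac\pi2\sin\varphi_t$,

$$B_T\le C\sum_{t<T}\sin^2\theta_t\le C(e_T-e_0),$$

with constants depending on $e_0$. Together with (i), this proves (ii).

**Step 3 (Drift from noise).** For a unit vector $N$, define the smooth function

$$\beta(w,N)=\log\Big(\cosh\|w\|-\frac{\sinh\|w\|}{\|w\|}\langle w,N\rangle\Big).$$

If $N\in T_xM$ points toward $y$, then

$$d(\exp_xw,y)\ge d(x,y)+\beta(w,N).\tag{8}$$

Indeed, hinge comparison reduces (8) to $\mathbb H^2$. There $\beta$ is the increment of the 1-Lipschitz Busemann function of the ray from $x$ through $y$.

Put $w=\Gamma_{s_t\to x_t}a_t$, and let $N\in T_{x_t}M$ point toward $s_{t+1}$. Applying (8) to the expert's move and then to the learner's gives

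$$e_{t+1}-e_t\ge Y_t:=\log(\cosh v-\sinh v\cos\theta_t)+\beta(w+\varepsilon z_t,N).$$

The point $s_{t+1}$ lies within $C\sin\theta_t$ of one of the points $\exp_{s_t}(\pm vN_1(0))$. Since $\log_{x_t}$ is 1-Lipschitz, for large $e_t$ the angle between $N$ and the direction toward $s_t$ is at most $C\sin\theta_t/e_t$. Hence

$$\langle w/v,N\rangle=-\cos\theta_t+O(\sin^2\theta_t/e_t),$$

and $w$ lies within $C\sin\theta_t$ of one of $\pm vN$. The value of $Y_t$ at $z_t=0$ is therefore

$$\log(1+\sinh^2v\,\sin^2\theta_t)+O(\sin^2\theta_t/e_t).$$

After enlarging $R_0$, this is at least $c\sin^2\theta_t$ whenever $e_t\ge R_0$.

For $y\perp N$ and $u\neq0$, direct expansion gives

$$\beta(uN+y,N)=-u+\frac{\exp(2u)-1-2u}{4u^2}\,\|y\|^2+O(\|y\|^4).$$

The Euclidean Laplacian of $\beta(\cdot,N)$ is thus positive at $\pm vN$, and at least $c-C\sin\theta_t$ at $w$. By isotropy, the noise adds at least $\varepsilon^2(c-C\sin\theta_t-C\varepsilon)$ to the conditional mean of $Y_t$. For small $\varepsilon_0$, it follows that

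$$e_{t+1}-e_t\ge c(\sin^2\theta_t+\varepsilon^2)+\tilde m_t\qquad\text{when }e_t\ge R_0.\tag{9}$$

Here $\tilde m_t$ is a martingale difference with $|\tilde m_t|\le C\varepsilon$. Set $\tilde m_t=0$ at other times.

**Step 4 (The error eventually stays large).** Fix $\varepsilon>0$. By Hoeffding's lemma, $\exp\big(-\lambda\sum_j(\tilde m_j+c\varepsilon^2)\big)$ is a supermartingale for a small constant $\lambda>0$. The maximal inequality and (9) show that an error of at least $R_0+1$ never falls below $R_0$ with probability at least $1-\exp(-\lambda)$.

From any state, the noise-free step does not decrease the error. Let $U$ be a unit subgradient of the convex function $d(\cdot,s_{t+1})$ at the noise-free endpoint. Then

$$e_{t+1}\ge e_t+\varepsilon\langle(d\exp_{x_t})_w^*U,z_t\rangle-C\varepsilon^2 .$$

The vector $(d\exp_{x_t})_w^*U$ has norm at least one. Each step therefore gains at least $c\varepsilon$ with conditional probability at least $c$.

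Consequently, the event that $e_t\ge R_0$ for all large $t$ has conditional probability at least some $p_\varepsilon>0$, from every time and state. By Lévy's zero–one law, it has probability one.

Sum (9) from the time after which $e_t\ge R_0$. The martingale contributes $o(T)$ almost surely, and (7) gives

$$B_T\le C\sum_{t<T}(\sin^2\theta_t+\varepsilon^2)+O(1).$$

This proves the lower bound in (iii). □

### A.5 Proof of Corollary 5

In rank one, $M$ satisfies the hypotheses of Theorem 4 after rescaling. Part (i) gives $g(\varphi)\le C\varphi^2$. Part (ii), with $e_0=1$ and $\varphi_t\equiv\varphi$, gives the matching lower bound.

In higher rank, $A_t\le C\varphi_t$ because the exponential map is Lipschitz on bounded sets. Theorem 2 then gives $g(\varphi)\le C\varphi$.

For the lower bound, choose a root $\alpha$. Its dual vector and a nonzero vector of $\mathfrak p_\alpha$ span the tangent plane of a totally geodesic hyperbolic plane. Adding a nonzero vector of $\ker\alpha$ gives a totally geodesic $\mathbb H^2\times\mathbb R$. Rescale so that the first factor has curvature $-1$. The noise-free dynamics stay in this submanifold and split over its factors.

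Let the expert advance by $\sqrt{v^2-h^2}$ per step in $\mathbb R$. In $\mathbb H^2$, let it take steps of length $h$ and turn left by $4h$ after each. Its turning angles in $M$ satisfy $v\sin(\varphi_t/2)=h\sin(2h)$, so $\varphi_t\le2\pi h^2/v$. Choose $h^2=v\varphi/(2\pi)$. Start the learner at distance one in $\mathbb H^2$, with the same $\mathbb R$-coordinate as the expert.

Within $\mathbb H^2$, inequality (5) gives $\|\nabla_uN_1\|\le\coth1+1/\sinh1<3$. The signed error–action angle changes by less than $3h$ during a step, and by exactly $4h$ at each turn. It therefore rotates monotonically, by between $h$ and $7h$ per step.

For small $h$, its squared sine is thus at least $1/2$ on a set of times of lower density at least $1/20$. Throughout each such step $S\ge1/4$, so by (6) the error grows by at least $\tanh(1/2)\,h^2/8$. It does not decrease on the other steps. Hence $g(\varphi)\ge ch^2\ge c\varphi$. □
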